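# Exact variable selection by the standard support vector machine with discrete signals, and its limits

Claude

*Autonomous unpublished manuscript*

**Summary.** Variable selection for the support vector machine (SVM) is usually taken to require a sparsity penalty, and the oracle property a non-convex one. We show that neither is needed when the relevant covariates take finitely many values and their population hinge loss has a unique minimizer. Under moment conditions on the irrelevant covariates, the standard $L_2$-penalized SVM with a small tuning parameter then *equals* the true sparse parameter with probability tending to 1, provided that $p=o(n)$. For Gaussian irrelevant covariates we find the critical value of $p/n$ at which this stops. We also prove a lower bound that holds for all tuning parameters at once. Suppose that the $q$ relevant covariates are independent fair signs, with $q\to\infty$ and $q^2\log n=o(n)$, that the others are independent Gaussian noise, and that the Bayes error $\eta$ stays away from 0. Then the equally weighted SVM needs $n\ge\{\pi^2/2-o(1)\}\eta q(p-q)$ observations to select the relevant covariates. An example shows that $\pi^2/2$ is the best constant.

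*Keywords*: Discrete covariates; Littlewood–Offord inequality; Oracle property; Phase transition; Support vector machines; Variable selection

## 1. Introduction

In many classification problems the informative predictors take only a few values. Genotypes, mutation indicators and questionnaire items are examples. They are often recorded together with a large number of predictors that carry no further information, and the accumulated noise from these can ruin a classifier (Fan and Fan, 2008). In this paper we ask how many such predictors a support vector machine (SVM) can remove without a sparsity penalty.

Zhang *et al.* (2016) developed a theory of variable selection for the SVM with $n$ observations and $p$ covariates, $q$ of which are relevant. They started from two premises: the standard $L_2$-penalized SVM cannot select variables, and the $L_1$-penalty is too biased to have the oracle property. They therefore used non-convex penalties, and proved that the local linear approximation (LLA) algorithm of Zou and Li (2008) finds the oracle estimator when $p=o(\sqrt n)$. Peng *et al.* (2016) extended this to ultrahigh dimensions through an error bound of order $\sqrt{q\log(p)/n}$ for the $L_1$-penalized SVM. Following Koo *et al.* (2008), both papers assume that the relevant covariates have a density. So do precise analyses of the standard SVM with $p$ proportional to $n$, such as Huang (2017).

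We show that, for discrete relevant covariates, both premises can fail and the conclusions become much stronger. The standard SVM sets every irrelevant coefficient to 0 and estimates the others with no error. The $L_1$-penalized SVM does the same when $\log p=o(n)$, without an irrepresentability condition. These statements need a unique population minimizer, a small tuning parameter and moment conditions (theorem 1). For Gaussian irrelevant covariates we give a formula for the largest $p/n$ that the standard SVM can tolerate, allowing correlated covariates and diverging $q$ (theorem 2).

We then determine how far this improvement can go. We bound the number of independent Gaussian covariates that the standard SVM can remove, however it is tuned (theorem 3). For binary signals the bound shows that a sample size of order $q(p-q)$ is necessary, and we construct models that approach its constant (theorem 4).

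Several ingredients are known. Shapiro and Homem-de-Mello (2000) showed that, in fixed dimension, a sample average approximation recovers a sharp minimizer exactly. Mangasarian and Meyer (1979) showed that small convex perturbations preserve solutions of linear programmes. Exact recovery by a non-smooth loss in proportional dimensions appears in the decoding problem of Candès and Tao (2005). Our threshold calculation uses the Gaussian comparison method of Gordon (1988), and is in the tradition of Amelunxen *et al.* (2014) and Candès and Sur (2020). For the SVM, Rifkin *et al.* (1999) studied solutions in which all slopes vanish, and Nagarajan *et al.* (2021) observed that a maximum margin classifier can ignore a spurious feature when a two-valued feature determines the label. Ng (2004) proved a worst-case lower bound, linear in $p$, for prediction by rotationally invariant methods. To our knowledge, the selection threshold and the lower bound of order $q(p-q)$ are new.

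Section 2 sets up the problem. Section 3 gives the recovery results and Section 4 the lower bound. Examples are in Section 5 and a discussion is in Section 6. Proofs are collected in Appendix A.

## 2. Standard support vector machines

Let $(Y_i,X_i)$, $i=1,\ldots,n$, be independent copies of $(Y,X)$, where $Y\in\{1,-1\}$ and $X=(Z^T,R^T)^T$. The block $Z=(1,Z_1,\ldots,Z_q)^T$ holds the intercept and $q\ge1$ relevant covariates. The block $R$ holds the other $k=p-q\ge1$ covariates. Fix $0<w<1$, and put $W=w$ if $Y=1$ and $W=1-w$ otherwise. We write $\mathbb P_n$ for a sample average, $v=(v_1,v_2)$ for the two blocks of a vector, and $\beta^*$ for $\beta$ without its intercept. The standard SVM minimizes

$$Q_\lambda(\beta)=\mathbb P_n\{W(1-YX^T\beta)_+\}+\lambda\|\beta^*\|^2,\qquad\lambda\ge0 .$$

Its population version on the relevant covariates is

$$L_\lambda(\beta_1)=E\{W(1-YZ^T\beta_1)_+\}+\lambda\|\beta_1^*\|^2 .$$

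Let $\theta$ minimize $L_\lambda$, and put $b=2\lambda(0,\theta^{*T})^T$. Let $\mathcal M=\{YZ^T\theta=1\}$ be the event that an observation lies on the margin, and let $\rho=\Pr(\mathcal M)$. To each observation attach the interval

$$J=\begin{cases}\{W\},&YZ^T\theta<1,\\ [0,W],&YZ^T\theta=1,\\ \{0\},&YZ^T\theta>1,\end{cases}$$

and the function $\sigma(t)=\max_{x\in J}xt$. This function is convex and 1-Lipschitz, vanishes at 0 and is determined by $(Y,Z)$. The one-sided derivative of $Q_\lambda$ at $(\theta,0)$ in the direction $-v$ is

$$\mathbb P_n\sigma(YX^Tv)-b^Tv_1. \tag{1}$$

The point $(\theta,0)$ minimizes $Q_\lambda$ if and only if there are multipliers $x_i\in J_i$ with

$$\mathbb P_n(xYZ)=b,\qquad \mathbb P_n(xYR)=0. \tag{2}$$

These equations explain our results. For data in general position, as in Zhang *et al.* (2016), at most $q+1$ observations lie on the margin. The first equation then determines the multipliers, and no freedom is left for the second. If $\rho>0$, about $n\rho$ multipliers are free, and they can satisfy many further equations.

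## 3. Exact oracle property

### 3.1. Regularity conditions

We use two pairs of conditions. The first concerns a fixed discrete signal with general irrelevant covariates.

*Condition 1.* The distribution of $(Y,Z)$ has finite support and does not depend on $n$, and $L_0$ has a unique minimizer $\beta_{01}$. We write $\beta_0=(\beta_{01},0)$.

*Condition 2.* $R=\Gamma Z+\zeta$ with $E(\zeta\mid Y,Z)=0$. There is a constant $K$ such that $\Gamma$ has operator norm at most $K$ and, for every unit vector $u$,
$$E(u^T\zeta)^2\le K,\qquad E(|u^T\zeta|\mid Y,Z)\ge 1/K .$$

The second pair lets $q$, $\lambda$ and the distribution depend on $n$.

*Condition 1′.* The matrix $E(ZZ^T)$ is finite and non-singular, and $L_\lambda(\theta)$ is bounded away from 0. There is $\mu=\mu_n>0$ with $q/(n\mu^2)\to0$ such that, for all $v$,
$$L_\lambda(\theta+v)\ge L_\lambda(\theta)+\mu\{E(Z^Tv)^2\}^{1/2}.$$

*Condition 2′.* $R=\Gamma Z+\Sigma^{1/2}\xi$, where $\xi\sim N(0,I_k)$ is independent of $(Y,Z)$, $\Gamma$ is arbitrary and $\Sigma$ is positive definite.

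*Remark 1.* Uniqueness of the population minimizer is also assumed by Zhang *et al.* (2016). Finite support takes the place of their density and Hessian conditions, so our results do not contradict their theorems. Condition 2 permits discrete or continuous irrelevant covariates. Because $K$ is arbitrary, it imposes no irrepresentability restriction.

**Lemma 1.** Condition 1′ implies that $\rho\ge2\mu$. Under condition 1 there are constants $\lambda_0,\mu>0$ such that condition 1′ holds with $\theta=\beta_{01}$ for all $0\le\lambda\le\lambda_0$.

### 3.2. Exact recovery with convex penalties

**Theorem 1.** Assume conditions 1 and 2. Then $\beta_0$ is the unique minimizer of $E\{W(1-YX^T\beta)_+\}$, and there are constants $c_0,C>0$, not depending on $n$ or $p$, with the following properties.

(a) With probability at least $1-C\sqrt{p/n}$, $\beta_0$ is the unique minimizer of $Q_\lambda$ for every $0\le\lambda\le c_0$.

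(b) Suppose also that the coordinates of $\zeta$ are uniformly sub-Gaussian and that $0<\lambda\le c_0$. With probability at least $1-C\lambda^{-1}\sqrt{\log(p)/n}$, $\beta_0$ is the unique solution of the SVM with penalty $\lambda\|\beta^*\|_1$. On the same event, the LLA algorithm started at 0 returns $\beta_0$ at every step, for any non-decreasing concave penalty with derivative $\lambda$ at $0+$.

The estimators in theorem 1 coincide with both the oracle estimator and the true parameter. Part (b) covers the penalties that were considered by Zhang *et al.* (2016).

### 3.3. The critical dimension

We next find where exact recovery by the standard SVM ends. Let $G\sim N(0,1)$ be independent of $(Y,Z)$. Let $\mathcal C$ be the set of random variables $x=x(Y,Z,G)$ such that $x\in J$ and $E(xYZ)=b$. Define

$$h=\Sigma^{-1/2}\Gamma b,\qquad \kappa=\sup_{x\in\mathcal C}\frac{\{E(Gx)\}^2-\|h\|^2}{E(x^2)} . \tag{3}$$

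We have $h=0$ if $\lambda=0$ or if $R$ is independent of $(Y,Z)$. In that case $\kappa$ is the largest squared uncentred correlation between a population multiplier and independent normal noise. It then does not involve the scale or the correlations of the irrelevant covariates.

**Lemma 2.** Under condition 1′, $\kappa\le\rho/2$. If also $h=0$, then $\kappa>0$.

**Theorem 2.** Assume conditions 1′ and 2′, and let $\varepsilon_n=\rho^2\mu^{-1}\sqrt{q/n}$.

(a) If $(\kappa-k/n)/\varepsilon_n\to\infty$ then, with probability tending to 1, $(\theta,0)$ is the unique minimizer of $Q_\lambda$.

(b) If $(\kappa-k/n)/\varepsilon_n\to-\infty$ then, with probability tending to 1, no minimizer of $Q_\lambda$ has all of its last $k$ coefficients equal to 0. If also $\lambda>0$ then, with probability tending to 1, none of these coefficients is 0.

For a fixed distribution of $(Y,Z)$ and fixed $\lambda>0$, the SVM thus passes from selecting no irrelevant covariate to selecting all of them within the window $p=\kappa n+O(\sqrt n)$. The threshold for exact recovery is not special to the normal distribution.

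**Corollary 1.** Assume condition 1 and fix $0<\lambda\le\lambda_0$. Let $R=\Sigma^{1/2}\xi$, where $\Sigma$ is positive definite and $\xi$ is independent of $(Y,Z)$. Suppose that the entries of $\xi$ are independent and symmetric, with variance 1 and uniformly bounded fifth absolute moments. Let $p/n\to\gamma\in(0,\infty)$, and define $\kappa$ with $h=0$. The probability that $\beta_0$ is the unique minimizer of $Q_\lambda$ tends to 1 if $\gamma<\kappa$ and to 0 if $\gamma>\kappa$.

## 4. A lower bound for every tuning parameter

Theorem 2 concerns a given $\lambda$ at which the population minimizer is sharp. We now drop conditions 1 and 1′ and allow $\lambda$ to be chosen from the data in any way. Let $\mathcal S_n$ be the event that, for some $\lambda\ge0$, some minimizer of $Q_\lambda$ has non-zero slopes exactly on $Z_1,\ldots,Z_q$.

Let $\eta=E[\min\{\Pr(Y=1\mid Z),\Pr(Y=-1\mid Z)\}]$ be the Bayes error. Let $\bar\rho$ be an upper bound for $\Pr(YZ^T\beta_1=1)$ over all $\beta_1$ whose $q$ slopes are non-zero.

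**Theorem 3.** Let $w=\frac12$, and let $R$ be Gaussian with non-singular covariance matrix and independent of $(Y,Z)$. Suppose that $q\log n=o(n)$ and that $2\eta-\bar\rho\ge c_1$ for a constant $c_1>0$. There is a constant $C$, depending only on $c_1$, such that $\Pr(\mathcal S_n)\to0$ whenever

$$\sqrt k\ \ge\ \bar\rho\left\{\frac{n}{2\pi(2\eta-\bar\rho)}\right\}^{1/2}+C\sqrt{q\log n}. \tag{4}$$

A linear combination of many independent signs cannot have a large atom. This turns theorem 3 into a bound that depends on the labels only through $\eta$.

**Corollary 2.** Let $w$ and $R$ be as in theorem 3. Let $(Z_1,\ldots,Z_q)$ be uniform on $\{1,-1\}^q$, with $q\to\infty$ and $q^2\log n=o(n)$. Let $Y$ have any conditional distribution given $Z$ for which $\eta$ is bounded away from 0. If, for some fixed $\delta>0$,

$$n\le(1-\delta)\,\frac{\pi^2}{2}\,\eta\, q(p-q),$$

then $\Pr(\mathcal S_n)\to0$.

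## 5. Examples

Throughout this section $w=\frac12$ and $R$ is as in theorem 3, so $h=0$.

### 5.1. One binary covariate

Let $Z_1$ be a fair sign, and let $Y$ be $Z_1$ with its sign reversed independently with probability $\frac13$. Take $\lambda=0$ and $\theta=(0,1)^T$. The multiplier that equals $\frac14$ on $\mathcal M$ belongs to $\mathcal C$. Hence $E\sigma(YZ^Tv)=\frac14E(|Z^Tv|1_{\mathcal M})>0$ for $v\ne0$, and condition 1 holds. Choosing $x=\frac12 1\{G>0\}$ on $\mathcal M$ in equation (3) gives
$$\kappa\ge 1/(3\pi)>0.1 .$$
Thus, with a third of the labels corrupted and $n/10$ noise covariates, unpenalized hinge loss minimization returns exactly $(0,1,0,\ldots,0)$ with probability tending to 1.

Now let $Y=Z_1$ and fix $0<\lambda<\frac14$. This problem is separable. For $\theta=(0,1)^T$ we have $\rho=1$, and the constant $2\lambda$ belongs to $\mathcal C$ and is interior to $J$, so condition 1′ holds. Taking $x=\min(aG_+,\frac12)$, with $a$ chosen so that $E(x)=2\lambda$, shows that $\kappa\to\frac12$ as $\lambda\to0$. The constant in lemma 2 is therefore best possible. This limit is the classical threshold of Wendel (1962) for a random convex hull to contain the origin.

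### 5.2. An extremal model

Let $(Z_1,\ldots,Z_q)$ be uniform on $\{1,-1\}^q$ and put $T=\sum_{j=1}^qZ_j$. Fix $\tau>0$, and choose a positive integer $m$ of the same parity as $q$ with $m/\sqrt q\to\tau$. Put
$$\nu=\frac{m\Pr(|T|=m)}{2E(|T|1\{|T|>m\})}=O(q^{-1/2}).$$
Generate the label as follows:

(a) if $|T|<m$, then $Y$ is a fair sign;

(b) if $|T|=m$, then $Y=\operatorname{sgn}(T)$;

(c) if $|T|>m$, then $Y=\operatorname{sgn}(T)$ with probability $1-\nu$.

The Bayes error $\eta$ tends to $\Phi(\tau)-\frac12>0$, where $\Phi$ is the standard normal distribution function.

**Theorem 4.** In this model let $q\to\infty$, $q^2=o(n)$ and $0\le\lambda=o(q^{-1/2})$. Put
$$n^\circ=e^{\tau^2}\,\frac{\pi^2}{2}\,\eta\,q(p-q),\qquad \theta=(0,1/m,\ldots,1/m)^T,$$
and fix $\delta>0$. The probability that $(\theta,0)$ is the unique minimizer of $Q_\lambda$ tends to 1 if $n\ge(1+\delta)n^\circ$, and to 0 if $n\le(1-\delta)n^\circ$.

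Since $\tau$ can be arbitrarily small, $\pi^2/2$ in corollary 2 cannot be replaced by a larger constant.

## 6. Discussion

With a fixed number of discrete signals, under conditions 1 and 2, the oracle property of Zhang *et al.* (2016) improves to exact recovery and needs no sparsity penalty when $p=o(n)$. With $q$ independent binary signals and noisy labels, in the setting of corollary 2, the standard SVM can remove only $O(n/q)$ irrelevant covariates. The effect comes from the kink of the hinge loss. With a differentiable loss, every interval $J$ would be a single point.

Two questions remain. For larger $\lambda$, the minimizer of $L_\lambda$ may put mass on the margin without being sharp. Theorem 3 allows this case, but theorem 2 does not give its threshold. Also, corollary 2 and theorem 4 differ by the factor $e^{\tau^2}$, which tends to 1 only as $\eta\to0$. We have not determined the best constant for each fixed Bayes error.

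## Appendix A

Below, $c$ and $C$ are positive constants whose values may change. We use three published results.

*Symmetrization and contraction* (Ledoux and Talagrand, 1991, lemma 6.3 and theorem 4.12). If $B$ is a bounded symmetric set and the $\epsilon_i$ are independent fair signs, then

$$E\sup_{v\in B}|(\mathbb P_n-E)\sigma(YX^Tv)|\le4E\sup_{v\in B}\mathbb P_n(\epsilon X^Tv). \tag{5}$$

*Gordon's inequality* (Gordon, 1988; in this form, Thrampoulidis *et al.*, 2015). Let $\Xi\in\mathbb R^{n\times k}$, $g\in\mathbb R^n$ and $g'\in\mathbb R^k$ have independent $N(0,1)$ entries. Let $x$ and $u$ range over compact sets and let $\psi$ be continuous. For every $t$,

$$\Pr\Big[\min_x\max_u\{x^T\Xi u+\psi(x,u)\}<t\Big]\le2\Pr\Big[\min_x\max_u\{\|u\|g^Tx+\|x\|g'^Tu+\psi(x,u)\}\le t\Big]. \tag{6}$$

By transposition, the same holds with $\min_u\max_x$ on both sides.

*Universality* (Oymak and Tropp, 2018, theorem II). Let $F_n\subset\mathbb R^n$ be compact and convex, with $0\notin F_n$ and
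$$n^{-1}E\Big(\max_{x\in F_n}g^Tx/\|x\|\Big)_+^2\to\kappa>0 .$$
Let $\Xi\in\mathbb R^{n\times k}$ have independent symmetric entries with variance 1 and uniformly bounded fifth absolute moments. Then $\Pr(0\in\Xi^TF_n)$ tends to 1 if $\lim k/n<\kappa$ and to 0 if $\lim k/n>\kappa$.

### A.1. Proofs of lemmas 1 and 2

Put $\Omega=E(ZZ^T)$, $V=Y\Omega^{-1/2}Z$ and $\tilde b=\Omega^{-1/2}b$. Then $E\|V\|^2=q+1$. Taking directional derivatives in condition 1′ gives

$$E\sigma(V^Tv)\ge\tilde b^Tv+\mu\|v\|\qquad\text{for all }v. \tag{7}$$

Because $Z$ contains the intercept, there is a unit vector $v$ with $V^Tv=Y$. Add inequality (7) for $v$ and $-v$, and use $\sigma(t)+\sigma(-t)=W|t|1_{\mathcal M}$. This gives $\rho\ge2\mu$.

Under condition 1, $L_0$ is convex with finitely many linear pieces. Uniqueness makes its derivative at $\beta_{01}$ positive in every direction. By compactness and convexity, $L_0(\beta_{01}+v)\ge L_0(\beta_{01})+c\|v\|$. The penalty decreases by at most $2\lambda\|\beta_{01}\|\|v\|$, so the growth inequality in condition 1′ holds for small $\lambda$. Uniqueness also makes $\Omega$ non-singular. Finally $L_0(\beta_{01})>0$, because otherwise $2\beta_{01}$ would be a second minimizer. This proves lemma 1.

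Off $\mathcal M$, every $x\in\mathcal C$ is a function of $(Y,Z)$, so $E(Gx)=E(Gx1_{\mathcal M})$. Also $E(x)=E\{x(1-YZ^T\theta)\}+b^T\theta\ge L_\lambda(\theta)$. Hence

$$|E(Gx)|\le\rho,\qquad E(x^2)\ge c\qquad(x\in\mathcal C). \tag{8}$$

Since $x\ge0$, the Cauchy–Schwarz inequality gives $\{E(Gx)\}^2\le(\rho/2)E(x^2)$. Thus $\kappa\le\rho/2$.

The compact convex set $\mathcal K=\{E(xV):x\in J\}$ has support function $E\sigma(V^Tv)$. By inequality (7), it contains the ball of radius $\mu$ about $\tilde b$. Conditioning on $(Y,Z)$ shows that each of its points is attained by an $x$ that does not involve $G$. Let $x'$ be the midpoint of $J$. Since $\tilde b$ is interior to $\mathcal K$, there are $x''(Y,Z)\in J$ and $0<\omega<1$ with $\omega x'+(1-\omega)x''\in\mathcal C$. Adding $\frac12\omega W\operatorname{sgn}(G)1_{\mathcal M}$ gives an element of $\mathcal C$ with $E(Gx)>0$. This proves lemma 2.

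### A.2. Proof of theorem 1

Take $\theta=\beta_{01}$, and let $D(v)=E\sigma(YX^Tv)$. Write $X^Tv=Z^Tu+\zeta^Tv_2$, where $u=v_1+\Gamma^Tv_2$. Jensen's inequality given $(Y,Z)$, together with lemma 1, yields
$$D(v)\ge E\sigma(YZ^Tu)\ge c\|u\| .$$
Since $\sigma$ is 1-Lipschitz, $E(\zeta\mid Y,Z)=0$ and $\rho>0$, we also have
$$D(v)\ge E\sigma(Y\zeta^Tv_2)-C\|u\|=\tfrac12E(W|\zeta^Tv_2|1_{\mathcal M})-C\|u\|\ge c\|v_2\|-C\|u\| .$$
As $\|v\|\le\|u\|+(K+1)\|v_2\|$, these bounds give $D(v)\ge c_2\|v\|$ with $c_2>0$ independent of $p$. In particular $\beta_0$ is the unique population minimizer.

Let $U_2$ and $U_1$ be the suprema of $|(\mathbb P_n-E)\sigma(YX^Tv)|$ over the Euclidean unit ball and the $L_1$ unit ball. By inequality (5), $E(U_2)\le C\sqrt{p/n}$. In part (b), the maximal inequality for sub-Gaussian variables also gives $E(U_1)\le C\sqrt{\log(p)/n}$.

The derivative (1) is at least $(c_2-U_2-2\lambda\|\beta_0\|)\|v\|$. This is positive for $v\ne0$ if $U_2\le c_2/2$ and $c_0$ is small. Markov's inequality proves part (a).

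For part (b), consider a weighted $L_1$-penalty with weights in $[0,\lambda]$ on the first $q$ slopes and weight $\lambda$ on the others. If $U_1\le\lambda$, the derivative of the penalized objective at $\beta_0$ in the direction $-v$ is at least
$$c_2\|v\|-U_1\|v\|_1+\lambda\|v_2\|_1-\lambda\|v_1\|_1\ge\{c_2-2\lambda\sqrt{q+1}\}\|v\| .$$
For small $c_0$, $\beta_0$ is therefore the unique minimizer for all such weights. The $L_1$-penalized SVM, which is the first LLA step from 0, has this form. So does an LLA step from $\beta_0$. Markov's inequality completes the proof.

### A.3. Proof of theorem 2

Let $\mathcal C_n=\{x\in\prod_iJ_i:\mathbb P_n(xV)=\tilde b\}$. Apply inequality (5) with $\Omega^{-1/2}Z$ in place of $X$. By inequality (7) and $q/(n\mu^2)\to0$, with probability tending to 1,

$$\mathbb P_n\sigma(V^Tv)\ge\tilde b^Tv+\mu\|v\|/2\qquad\text{for all }v. \tag{9}$$

We work on this event, which depends only on the $(Y_i,Z_i)$. It has two consequences. First, $\theta$ uniquely minimizes $Q_\lambda(\cdot,0)$. Second, the set $\{\mathbb P_n(xV):x\in\prod_iJ_i\}$ contains the ball of radius $\mu/2$ about $\tilde b$.

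Let $G_1,\ldots,G_n$ be independent $N(0,1)$ variables, independent of the data. For $s>0$ define
$$N(x)=\{s^2E(x^2)+\|h\|^2\}^{1/2},\qquad \Psi(s)=\max_{x\in\mathcal C}\{E(Gx)-N(x)\}.$$
The maximum is attained, because the objective is concave and continuous on a non-empty, closed, bounded, convex subset of $L^2$. Define $N_n$ and $\Psi_n$ in the same way with $\mathbb P_n$ and $\mathcal C_n$. Put $\Delta=(\rho/\mu)\sqrt{q/n}$. Then
$$\Delta\ge n^{-1/2},\qquad\Delta=o(\rho),\qquad\varepsilon_n=\rho\Delta .$$

**Lemma 3.** Under condition 1′, $\Psi_n(s)=\Psi(s)+O_p(\Delta)$ for any sequence $s\in(0,1]$.

*Proof.* Let $\bar x$ attain $\Psi(s)$, and use the same symbol for its values at the $(Y_i,Z_i,G_i)$. Put $e=\mathbb P_n(\bar xV)-\tilde b$. Variance bounds and inequalities (8) give

$$\|e\|=O_p(\sqrt{q/n}),\qquad \frac{N_n(\bar x)}{N(\bar x)}=1+O_p(n^{-1/2}),\qquad \mathbb P_n(G\bar x)-N_n(\bar x)=\Psi(s)+O_p(n^{-1/2}). \tag{10}$$

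For the lower bound, we correct $\bar x$ so that it lies in $\mathcal C_n$. If $e\neq0$, choose $x'\in\prod_iJ_i$ with $\mathbb P_n(x'V)=\tilde b-\mu e/(2\|e\|)$. Then $x=(1-\omega)\bar x+\omega x'$ lies in $\mathcal C_n$ for some $0\le\omega\le2\|e\|/\mu$. It differs from $\bar x$ only on the margin, and there by at most $\omega$. Since $\mathbb P_n\{(1+|G|)1_{\mathcal M}\}=O_p(\rho)$, the correction changes $\mathbb P_n(Gx)$ and $\mathbb P_n(x^2)$ by $O_p(\Delta)$. Expressions (8) and (10) now give $\Psi_n(s)\ge\Psi(s)-O_p(\Delta)$.

For the upper bound, put $a=s^2/N(\bar x)$, which is bounded by inequalities (8), and let $\tilde G=G-a\bar x$. By first-order optimality, $\bar x$ maximizes $E(\tilde Gx)$ over $\mathcal C$. The function
$$f(y)=\sup\{E(\tilde Gx):x\in J,\ E(xV)=y\}$$
is concave on $\mathcal K$, and its oscillation is at most $E(|\tilde G|1_{\mathcal M})\le C\rho$. Since $\mathcal K$ contains the ball of radius $\mu$ about $\tilde b$, $f$ has a supergradient $v$ at $\tilde b$ with $\|v\|\le C\rho/\mu$. Hence $\bar x$ maximizes $E\{(\tilde G-V^Tv)x\}$ subject only to $x\in J$. It therefore maximizes the integrand over $J$ almost surely. Averaging over the sample, we obtain, for every $x\in\mathcal C_n$,
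$$\mathbb P_n\{G(x-\bar x)\}\le a\,\mathbb P_n\{\bar x(x-\bar x)\}-v^Te .$$
By the Cauchy–Schwarz inequality, $s^2\mathbb P_n(\bar xx)+\|h\|^2\le N_n(\bar x)N_n(x)$. Thus
$$a\,\mathbb P_n\{\bar x(x-\bar x)\}\le\frac{N_n(\bar x)}{N(\bar x)}\{N_n(x)-N_n(\bar x)\}.$$
We have $|N_n(x)-N_n(\bar x)|\le1$ and $v^Te=O_p(\Delta)$. By expression (10), $\mathbb P_n(Gx)-N_n(x)\le\Psi(s)+O_p(\Delta)$ uniformly on $\mathcal C_n$. ∎

We return to the theorem. Let $\Xi$ have rows $Y_i\xi_i^T$. It is a standard Gaussian matrix, independent of the $(Y_i,Z_i)$. For $x\in\mathcal C_n$,
$$\mathbb P_n(xYR)=\Sigma^{1/2}(n^{-1}\Xi^Tx+h).$$
With $x$ ranging over $\mathcal C_n$ and $u$ over the unit sphere of $\mathbb R^k$, define
$$H_1=\min_u\max_xu^T(n^{-1}\Xi^Tx+h),\qquad H_2=\min_x\max_uu^T(n^{-1}\Xi^Tx+h).$$

Suppose that $H_1>0$. For $v_2\ne0$, the derivative (1) is at least $\max_{x\in\mathcal C_n}v_2^T\mathbb P_n(xYR)>0$. For $v_2=0$ and $v_1\neq0$, it is positive by inequality (9). So $(\theta,0)$ is the unique minimizer.

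Suppose instead that $H_2>0$. Then equations (2) have no solution. Since $\theta$ uniquely minimizes $Q_\lambda(\cdot,0)$, no minimizer of $Q_\lambda$ has second block 0.

We bound $H_1$ and $H_2$ by applying inequality (6) conditionally on the $(Y_i,Z_i)$. The component of $g'$ along $h$ is $O_p(1)$, and its orthogonal component has length $\sqrt k+O_p(1)$. Since $\|x\|\le\sqrt n$, uniformly on $\mathcal C_n$,
$$\big\|\,n^{-1}\|x\|g'+h\big\|=\{(k/n)\mathbb P_n(x^2)+\|h\|^2\}^{1/2}+O_p(n^{-1/2}).$$
Put $s^2=\min(k/n,1)$. In case (a), eventually $s^2=k/n$, and the comparison variable for $H_1$ is at least $\Psi_n(s)-O_p(n^{-1/2})$, with $G_i=g_i$. In case (b), the comparison variable for $H_2$ is at least $-\Psi_n(s)-O_p(n^{-1/2})$, with $G_i=-g_i$. By lemma 3, it suffices to show that $\Psi(s)/\Delta\to\infty$ in case (a) and $\Psi(s)/\Delta\to-\infty$ in case (b). Inequality (6) then gives $\Pr(H_1<\Delta)\to0$ and $\Pr(H_2<\Delta)\to0$ respectively.

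Write $A=E(Gx)$. In case (a), choose $x\in\mathcal C$ for which the ratio in equation (3) is at least $(\kappa+s^2)/2$. Replacing $G$ by $-G$ if necessary, assume that $A\ge0$. By inequalities (8), $A^2-N(x)^2\ge c(\kappa-s^2)$ and $N(x)\le A\le\rho$. Therefore
$$\Psi(s)/\Delta\ge c(\kappa-s^2)/(\rho\Delta)\to\infty .$$

In case (b), $(s^2-\kappa)/\varepsilon_n\to\infty$. This includes the case $k>n$, because $\kappa\le\frac12$ and $\varepsilon_n\to0$. Every $x\in\mathcal C$ satisfies $N(x)^2\ge A^2+c(s^2-\kappa)$ and $|A|\le\rho$. Hence
$$-\Psi(s)\ge\{\rho^2+c(s^2-\kappa)\}^{1/2}-\rho\ge c\min\{\rho,(s^2-\kappa)/\rho\},$$
and the right-hand side divided by $\Delta$ tends to $\infty$.

Finally, let $\lambda>0$, so that the fitted slopes are unique. When $\Gamma=0$ and $\Sigma=I_k$, their second block has a rotationally invariant distribution. Almost surely it is either 0 or has no zero coordinate. The distribution of the sample under any other $(\Gamma,\Sigma)$ is absolutely continuous with respect to this one, so the same alternative holds. This proves the last assertion.

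### A.4. Proof of corollary 1

Lemma 3 and the bounds on $\Psi$ above do not involve $\xi$. For fixed $s\in(0,1]$ they show that, with probability tending to 1, $\Psi_n(s)>0$ if $s^2<\kappa$ and $\Psi_n(s)<0$ if $s^2>\kappa$. In particular $0\notin\mathcal C_n$ with probability tending to 1, and
$$\max_{x\in\mathcal C_n}\mathbb P_n(Gx)/\{\mathbb P_n(x^2)\}^{1/2}\to\sqrt\kappa$$
in probability. The square of this maximum is at most $\mathbb P_n(G^2)$, so it is uniformly integrable. The conditional expectation of its squared positive part, given the $(Y_i,Z_i)$, therefore tends to $\kappa$ in probability.

Apply the universality theorem conditionally, with $F_n=\mathcal C_n$ and with $\Xi$ having rows $Y_i\xi_i^T$. The probability that equations (2) have a solution tends to 1 if $\gamma<\kappa$ and to 0 if $\gamma>\kappa$. When they have one, $\lambda>0$ and inequality (9) make $\beta_0$ the unique minimizer.

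### A.5. Proofs of theorem 3 and corollary 2

Write $R=E(R)+\Sigma^{1/2}\xi$, and put $r_n=\sqrt{q\log(n)/n}$. The Vapnik–Chervonenkis bound shows that the expected uniform deviation of the empirical distribution of $YZ$ over open and closed half-spaces is $O(\sqrt{q/n})$. This deviation is thus at most $r_n$ with probability tending to 1. We work on that event.

Suppose that $(\beta_1,0)$ minimizes some $Q_\lambda$ and that all $q$ slopes of $\beta_1$ are non-zero. Put
$$B=\{i:Y_iZ_i^T\beta_1<1\},\qquad M=\{i:Y_iZ_i^T\beta_1=1\}.$$
There are $\alpha_i\in[0,1]$, equal to 1 on $B$ and to 0 outside $B\cup M$, such that

$$\mathbb P_n(\alpha YZ)=4\lambda(0,\beta_1^{*T})^T,\qquad\mathbb P_n(\alpha Y\xi)=0. \tag{11}$$

The mean of $R$ has dropped out because $\mathbb P_n(\alpha Y)=0$.

We first bound the sizes of $B$ and $M$. A hyperplane is a difference of two half-spaces, so $|M|\le n(\bar\rho+2r_n)$. The function
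$$\ell(t)=\min\{2,(1-t)_+\}=\int_{-1}^11\{t<y\}\,dy$$
satisfies $\ell(t)+\ell(-t)=2$, so $E\ell(YZ^T\beta)\ge2\eta$ for every fixed $\beta$. By the first equation in (11),
$$\frac{|B|+|M|}{n}\ge\mathbb P_n\alpha=\mathbb P_n(1-YZ^T\beta_1)_++4\lambda\|\beta_1^*\|^2\ge\mathbb P_n\ell(YZ^T\beta_1)\ge2\eta-2r_n .$$
Thus $|B|\ge n(2\eta-\bar\rho-4r_n)$.

Let $S_B=\sum_{i\in B}Y_i\xi_i$. Projecting the second equation in (11) on $S_B$ gives

$$\|S_B\|\le\sum_{i\in M}\big(-Y_i\xi_i^TS_B/\|S_B\|\big)_+ . \tag{12}$$

Condition on the $(Y_i,Z_i)$ and fix disjoint sets $B\ne\emptyset$ and $M$. Then $S_B\sim N(0,|B|I_k)$. The right-hand side of inequality (12) is a sum of the positive parts of $|M|$ independent standard normal variables. By Gaussian concentration, except with probability $2e^{-t^2/2}$, the left-hand side is at least $\sqrt{|B|}(\sqrt k-1-t)$ and the right-hand side is at most $|M|/\sqrt{2\pi}+t\sqrt{|M|}$.

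The possible pairs $(B,M)$ are sign patterns of $n$ affine functions on $\mathbb R^{q+1}$. There are at most $(2n+1)^{q+1}$ of them. Take $t^2=4(q+1)\log(2n+1)$ and apply a union bound. With probability tending to 1, the event $\mathcal S_n$ implies that
$$\sqrt k\le\frac{|M|}{\sqrt{2\pi|B|}}+1+t+t\sqrt{\frac{|M|}{|B|}}\le\bar\rho\left\{\frac n{2\pi(2\eta-\bar\rho)}\right\}^{1/2}+C'\sqrt{q\log n},$$
where $C'$ depends only on $c_1$. This contradicts inequality (4) for $C>C'$ and proves theorem 3.

For corollary 2 we use the Littlewood–Offord inequality of Erdős (1945). It states that a combination of $q$ independent fair signs with non-zero coefficients takes any given value with probability at most $2^{-q}\binom q{\lfloor q/2\rfloor}\le\sqrt{2/(\pi q)}$. Since $YZ^T\beta_1=1$ implies that $Z^T\beta_1=\pm1$, we may take $\bar\rho=\sqrt{8/(\pi q)}$. As $q\log n=o(n/q)$, the square of the right-hand side of inequality (4) is $\{1+o(1)\}2n/(\pi^2\eta q)$. The corollary follows.

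### A.6. Proof of theorem 4

For the stated $\theta$, we have $\mathcal M=\{|T|=m\}$. Let $\phi$ be the standard normal density. The local and central limit theorems give
$$\rho\sim4\phi(\tau)/\sqrt q,\qquad\Pr(YT<m)=2\eta+o(1).$$

We first verify condition 1′. Let $x^\circ\in J$ equal $\frac14$ on $\mathcal M$. Symmetry under a change of all signs gives $E(x^\circ Y)=0$. By exchangeability and the choice of $\nu$,
$$qE(x^\circ YZ_j)=E(x^\circ YT)=\tfrac14m\rho-\tfrac12\nu E(|T|1\{|T|>m\})=0 .$$
Hence $E(x^\circ YZ)=0$, and

$$E\sigma(YZ^Tv)=\tfrac14\rho\,E(|Z^Tv|\mid\mathcal M). \tag{13}$$

Given $\mathcal M$, the vector $S=Y(Z_1,\ldots,Z_q)^T$ is uniform on the sign vectors with sum $m$, and $Y$ is an independent fair sign. Let $v_0$ be the intercept of $v$, and write $v^*=a\mathbf 1/\sqrt q+u$ with $u^T\mathbf 1=0$. Since $E(S^Tu)=0$,
$$E(|Z^Tv|\mid\mathcal M)=E|Yv_0+am/\sqrt q+S^Tu|\ge\max\{|v_0|,\ |a|m/\sqrt q,\ \tfrac12E|S^Tu|\}.$$
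To generate $S$, choose $(q-m)/2$ disjoint pairs of indices at random, put $-1$ on a random member of each pair, and put $1$ elsewhere. Let $F$ be the sum of $(u_i-u_j)^2$ over these pairs. Then $F\le2\|u\|^2$ and $E(F)=(q-m)\|u\|^2/(q-1)$. For $u\ne0$, Khintchine's inequality given the pairs yields
$$E|S^Tu|\ge cE\sqrt F\ge cE(F)/\|u\|\ge c\|u\| .$$
Thus expression (13) is at least $c\rho\|v\|$. Moreover $E(ZZ^T)$ is the identity, $\|b\|=2\lambda\sqrt q/m=o(\rho)$ and $L_\lambda(\theta)\ge\frac12\Pr(|T|<m)$. Condition 1′ therefore holds with $\mu=c\rho$, because $q^2=o(n)$. It follows that $\varepsilon_n=O(n^{-1/2})=o(1/q)$.

It remains to evaluate $\kappa$. Every $x\in\mathcal C$ has $|E(Gx)|\le\frac12\rho\phi(0)$ and $E(x^2)\ge\frac14\Pr(YT<m)$. Now take $x=\frac121\{G>z\}$ on $\mathcal M$, where
$$\Pr(G>z)=\tfrac12+4\lambda q/(m^2\rho).$$
The calculation made for $x^\circ$ shows that $E(xYZ)=b$. Since $z\to0$ and $\rho\to0$, this choice attains both bounds asymptotically. Hence
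$$\kappa\sim\frac{\rho^2}{4\pi\eta}\sim\frac{2e^{-\tau^2}}{\pi^2\eta q}=\frac{k}{n^\circ}.$$
As $\varepsilon_n=o(\kappa)$, theorem 2 gives both assertions.
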